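# Combinatorial types of the Fréchet classes of $d$-dimensional Bernoulli distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $d$-dimensional Bernoulli distributions with given means form a convex polytope whose shape changes with the means. We count these shapes as $d\to\infty$. For arbitrary means, there are $2^{d^3-\Theta(d^2\log d)}$ combinatorially different polytopes. When all means equal $p$, the list of supports of the extremal points changes at $(d/4)^de^{o(d)}$ values of $p$. We relate these values to Hadamard's maximal determinant problem. For the polytopes of $\Sigma$-countermonotonic distributions, the number of lists of supports is $2^{(1+o(1))d^3}$ for arbitrary means and $(d/4)^de^{o(d)}$ for equal means.

## Introduction

The probability mass functions (pmfs) on $\{0,1\}^d$ with mean vector $\boldsymbol p$ form a convex polytope $\mathcal F_d(\boldsymbol p)$. Bounds for moments and correlations are attained at its extremal points (Fontana and Semeraro, 2018), so one would like to know these points as functions of the means. Fontana and Semeraro (2025) find them for $d=3$ and a common mean $p\le1/2$, where two tables suffice. They also describe the polytope of extremal negative dependence. They close by observing that the dependence on $p$ is much more involved already for $d=4$.

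This paper determines how many tables are needed in high dimension. A table is specified by the list of supports of the extremal pmfs, which we call the *type* of the class. Our main result is that, for arbitrary means, the number of types is
$$2^{d^3-\Theta(d^2\log d)},$$
and that this remains true when combinatorially equivalent polytopes are identified. For equal means the number of types is $D_d^2e^{O(\log^3d)}=(d/4)^de^{o(d)}$, where $D_d$ is the largest determinant of a binary matrix of order $d$. Restricting to extremal negative dependence leaves the leading orders of both counts of types unchanged.

Fontana and Semeraro (2024, 2026) construct families of extremal points in any dimension. Bludov and Zuev (2025) and García-Segador et al. (2026) count minimal balanced collections asymptotically, that is, the extremal points of a class with a common mean $p<1/d$. Counting the polytopes themselves is a different problem. The classes $\mathcal F_d(\boldsymbol p)$ are the $2\times\cdots\times2$ axial transportation polytopes, and De Loera et al. (2009) catalogue small transportation polytopes by computing chamber complexes. The upper bound in our main result is a standard count of the faces of a hyperplane arrangement. We know of no earlier lower bound with a cubic exponent.

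We pass from the regions of an arrangement to its flats, as Zuev (1989) did for threshold functions, and we use a theorem of Kahn, Komlós and Szemerédi (1995). Our arrangement has about $2^{d^2}$ hyperplanes, and the difficulty is to keep many choices of almost $d$ of them from having the same intersection. We arrange for their integer normal vectors to form a well-conditioned lattice basis. The span of such a basis contains few other normals of comparable length.

The equal-means problem is related to the construction of binary linear systems with a prescribed denominator, studied by Alon et al. (1987), Alon and Vũ (1997), and Cherkashin and Petrov (2019). The closest constructions are in the preprints arXiv:2612.28495 (Theorem 5.2) and arXiv:2612.32774 (Lemma 6.8). We share with them the device of encoding a few short integer rows in binary. Here we prescribe the numerator and the denominator of $p$ together. For $p\in[1/3,2/3]$ we do so in a dimension $d$ that is optimal up to $O(\log^2d)$.

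The paper proceeds as follows. Section 1 introduces types and two lemmas on lattices. Section 2 proves the main result. Section 3 treats equal means, Section 4 treats extremal negative dependence, and Section 5 concludes.

## 1 $d$-dimensional Bernoulli distributions

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes an absolute constant that may change from line to line.

### 1.1 Geometrical representation

Let $\boldsymbol p\in(0,1)^d$. We write $p$ in place of $\boldsymbol p$ when $\boldsymbol p=p\mathbf 1$. A pmf in $\mathcal F_d(\boldsymbol p)$ is extremal if and only if its support is affinely independent (see Proposition 3.1 in Fontana and Semeraro, 2026).

**Definition 1.1.** The *type* $\mathcal S(\boldsymbol p)$ is the family of supports of the extremal pmfs of $\mathcal F_d(\boldsymbol p)$. We denote by $N_d$ the number of types, by $N_d^{=}$ the number of types with equal means, and by $I_d$ the number of polytopes $\mathcal F_d(\boldsymbol p)$ up to isomorphism of face lattices.

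The masses of an extremal pmf are the barycentric coordinates of $\boldsymbol p$ in its support. Hence all classes of one type are described by a single table, whose entries are affine in $\boldsymbol p$. Faces correspond to unions of supports, so $I_d\le N_d$. Moreover, for $T\subseteq\{0,1\}^d$,
$$\boldsymbol p\in\operatorname{conv}T\iff T\text{ contains a member of }\mathcal S(\boldsymbol p).\tag{1.1}$$

We often replace $x\in\{0,1\}^d$ by the *sign vector* $v=2x-\mathbf 1$, and $\boldsymbol p$ by $z=2\boldsymbol p-\mathbf 1$. A set $T$ of sign vectors is *feasible* for $z$ if $z\in\operatorname{conv}T$. A *sign hyperplane* is a linear hyperplane spanned by sign vectors, and a *flat* is an intersection of sign hyperplanes.

**Lemma 1.1.** *There is a ball $\mathcal U\subset(-1,1)^d$ centred at $0$ such that the following hold for all $z\in\mathcal U$.*

1. *If $T$ is feasible, then $0\in\operatorname{conv}T$.*
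2. *Let $v_1,\dots,v_d$ be a basis of sign vectors, and write $z=\sum\gamma_iv_i$. Put $T=\{\pm v_1,\dots,\pm v_{d-1}\}$. Then $T$ is feasible if and only if $\gamma_d=0$, and $T\cup\{v_d\}$ is feasible if and only if $\gamma_d\ge0$.*

*Proof.* The first property holds on a small ball because there are finitely many sets $\operatorname{conv}T$, all closed. Shrink the ball so that $\sum|\gamma_i|\le1$ for every basis. We then represent $z$ by giving mass $|\gamma_i|$ to $\operatorname{sign}(\gamma_i)v_i$ and dividing the remaining mass equally between $v_1$ and $-v_1$. The converse implications are clear. ∎

By (1.1), points of $\mathcal U$ on opposite sides of a sign hyperplane have different types.

### 1.2 Integer lattices

Integer vectors form a *primitive system* if they are linearly independent modulo every prime. Equivalently, they are a basis of the lattice of all integer points in their span.

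The first lemma combines an observation of Odlyzko (1988) with a restriction to the primes dividing a given minor, as in Nguyen and Paquette (2020).

**Lemma 1.2.** *Let $a_1,\dots,a_k\in\mathbb Z^n$ be a primitive system with $m=n-k\ge2$, and let $w\in\mathbb Z^n$. Let $\xi\in\{0,1\}^n$ have independent coordinates, each taking each value with probability at least $\varepsilon$. Suppose that all $a_i$ and all values of $w+\xi$ have length at most $M$, where $M\ge2$. Then $a_1,\dots,a_k,w+\xi$ fails to be primitive with probability at most*
$$3n(\log_2M)\,e^{-\varepsilon m/3}.$$

*Proof.* A nonzero minor of these vectors is at most $M^n$ in absolute value, so it has at most $P=n\log_2M$ prime factors. Choose a set $J$ of $k$ coordinates on which $a_1,\dots,a_k$ have a minor $\Delta\neq0$. If $k=0$, put $\Delta=1$.

Modulo any prime, a vector in the span of the $a_i$ is determined by some $k$ of its coordinates. Thus $w+\xi$ lies in that span with probability at most $(1-\varepsilon)^m$. The primes dividing $\Delta$ therefore contribute at most $P(1-\varepsilon)^m$.

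For $i\notin J$, let $\Delta_i$ be the minor of all $k+1$ vectors on $J\cup\{i\}$. Conditionally on $\xi_J$, it equals $\pm\Delta\xi_i$ plus a constant. A prime at which independence fails divides every $\Delta_i$.

Split the complement of $J$ into sets $J_1,J_2$ of size at least $m/3$. The probability that $\Delta_i=0$ for all $i\in J_1$ is at most $(1-\varepsilon)^{m/3}$. Otherwise, once $\xi_{J_1}$ is revealed, at most $P$ primes divide all these minors. Each such prime not dividing $\Delta$ divides all $\Delta_i$, $i\in J_2$, with probability at most $(1-\varepsilon)^{m/3}$. Adding the three contributions proves the claim. ∎

The second lemma completes a subspace to a hyperplane without creating new short vectors.

**Lemma 1.3.** *Let $n\ge4$, and let $L\subset\mathbb R^n$ be a subspace of codimension $r\ge1$ spanned by integer vectors of length at most $\sqrt n$. Let $V$ be the covolume of $L\cap\mathbb Z^n$ in $L$. There is $w\in\mathbb Z^n$ with $V\le\|w\|\le n^n$ such that:*

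1. *$w^\perp$ is spanned by $L$ and $r-1$ integer vectors of length at most $2n$;*
2. *every integer vector of $w^\perp$ of length at most $\sqrt n$ lies in $L$;*
3. *every integer $j$ with $|j|\le\|w\|$ equals $\langle u,w\rangle$ for some $u\in\mathbb Z^n$ with $\|u\|\le2n$.*

*Proof.* We enlarge $L$ one dimension at a time. The current subspace $L'$ will always have a vector-space basis of integer vectors whose Gram–Schmidt lengths are at most $2\sqrt n$. By successive rounding of the coefficients (Babai, 1986), every point of $L'$ is then within distance $n$ of an integer point of $L'$. Let $\Lambda$ be the lattice obtained by projecting $\mathbb Z^n$ orthogonally onto $L'^\perp$. It follows that
$$\text{each }b\in\Lambda\text{ with }\|b\|\le2\sqrt n\text{ has an integer preimage of length at most }2n.\tag{1.2}$$

Suppose that $\Lambda$ has rank at least two. Take two independent projections of coordinate vectors. The points of $\Lambda$ in their plane form a two-dimensional lattice. It has a basis $b_1,b_2$ attaining its successive minima, so $\|b_1\|,\|b_2\|\le1$.

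Let $b$ be the first of $b_2,\ b_2+b_1,\ b_2+2b_1,\dots$ that is longer than $\sqrt n$. Then $\|b\|\le2\sqrt n$ and $\Lambda\cap\mathbb Rb=\mathbb Zb$. Adjoin to $L'$ a preimage of $b$ given by (1.2). Every new integer point of the subspace has length at least $\|b\|>\sqrt n$, and the covolume is multiplied by $\|b\|$.

After $r-1$ steps we reach a hyperplane. Let $w$ be an integer normal with coprime coordinates. Then $\|w\|$ equals the covolume, so $V\le\|w\|\le(2\sqrt n)^{n-1}\le n^n$. The first two assertions hold by construction. The final projected lattice is generated by $w/\|w\|^2$, so (1.2) gives the third. ∎

## 2 Extremal points for arbitrary means

We can now state the main theorem.

**Theorem 2.1.** *For all sufficiently large $d$,*
$$2^{d^3-Cd^2\log d}\le I_d\le N_d\le2^{d^3-d^2\log_2d+Cd^2}.$$
*The lower bound already holds for simple polytopes with means arbitrarily close to $(1/2,\dots,1/2)$.*

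We first construct many flats, which give many types. We then show that few of these types give the same abstract polytope.

### 2.1 Counting the flats

We use the following extension of a theorem of Odlyzko (1988).

**Proposition 2.1** (Kahn, Komlós and Szemerédi, 1995). *There is an integer $r\ge1$ with the following property. With probability tending to one as $n\to\infty$, $n-r$ independent uniform sign vectors of $\mathbb R^n$ are linearly independent, and their span contains no sign vectors other than themselves and their negatives.*

Fix this $r$ for the rest of the section. Call $w\in\mathbb Z^n$ *admissible* if there are linearly independent integer vectors $a_1,\dots,a_n$, all but at most $r$ of them sign vectors, such that
$$\|a_i\|\le2n,\qquad|\langle a_i,w\rangle|\le n^2,\qquad i=1,\dots,n.$$

**Lemma 2.1.** *If $n>r$ and $d\ge n+C\log n$, every admissible $w\in\mathbb Z^n$ consists of the first $n$ coordinates of a normal vector to a sign hyperplane of $\mathbb R^d$.*

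*Proof.* Put $b_i=\langle a_i,w\rangle$. The solutions $(y,h)\in\mathbb R^{n}\times\mathbb R$ of
$$\langle a_i,y\rangle-b_ih=0,\qquad i=1,\dots,n,\tag{2.1}$$
form the line spanned by $(w,1)$. We rewrite (2.1) with coefficients in $\{0,1\}$, using auxiliary unknowns determined by $(y,h)$.

One binary equation defines a new unknown as minus the sum of any set of existing unknowns. Hence sums, negatives, copies and doubles each cost $O(1)$ new unknowns. Introduce $\pm2^jh$ for all $j\ge0$ with $2^j\le n^2$. Every $bh$, with $b$ an integer and $|b|\le n^2$, is now a sum of distinct unknowns.

For a single $a_i$, apply Horner's rule to the binary digits of its positive and negative parts. This produces an unknown equal to $\langle a_i,y\rangle$ at cost $O(\log n)$, and makes the $i$-th equation binary. Do this for each $a_i$ that is not a sign vector, and for one sign vector, say $a_1=2\alpha_1-\mathbf 1$.

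For every other sign vector $a_i=2\alpha_i-\mathbf 1$, the $i$-th equation may be replaced by
$$\langle\alpha_i,y\rangle-\langle\alpha_1,y\rangle+\tfrac12(b_1-b_i)h=0.$$
Here $(b_1-b_i)/2$ is an integer of absolute value at most $n^2$. All these equations become binary after we introduce the single unknown $-\langle\alpha_1,y\rangle$.

We have used $n+O(\log n)$ unknowns. Add unknowns equal to zero until there are $d-1$, and a last one equal to minus the sum of all the others. The last equation has coefficient vector $\mathbf 1$. Replacing each coefficient vector $\alpha$ by $2\alpha-\mathbf 1$ therefore leaves the solution line unchanged, and these sign vectors span its orthogonal complement. ∎

**Proposition 2.2.** *For large $d$, there are at least $2^{d^3-Cd^2\log d}$ flats in $\mathbb R^d$.*

*Proof.* Choose $n=d-O(\log d)$ so that Lemma 2.1 applies.

*Step 1: many admissible vectors of similar length.* By Proposition 2.1, at least
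$$\frac{2^{n(n-r)-1}}{2^nn!}=2^{n^2-O(n\log n)}$$
subspaces $L\subset\mathbb R^n$ of codimension $r$ are spanned by sign vectors. Lemma 1.3 associates a vector $w_L$ with each of them. These vectors are distinct, because $L$ is the span of the sign vectors orthogonal to $w_L$.

At most $(4n+1)^n$ integer vectors are shorter than $2n$. By the pigeonhole principle, there are $\rho\in[2n,n^n]$ and a set $W_0$ of $2^{n^2-O(n\log n)}$ vectors $w_L$ with lengths in $[\rho,2\rho]$. Define
$$W=\{gw+\xi:\ w\in W_0,\ g\text{ a signed permutation matrix},\ \xi\in\{0,1\}^n\}.$$
Every member of $W$ has length at most $3\rho$.

Every member of $W$ is also admissible. Indeed, for $w\in W_0$, take a basis of $w^\perp$ consisting of $n-r$ sign vectors and the $r-1$ vectors of Lemma 1.3. Add a vector $u$ with $\langle u,w\rangle=1$ and $\|u\|\le 2n$. For each of these $n$ vectors $a$, and for large $n$,
$$|\langle ga,gw+\xi\rangle|\le1+2n^{3/2}\le n^2.$$

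*Step 2: many good sequences.* Call a sequence in $W$ *good* if it is a primitive system and each term is at distance at least $\rho/(2\sqrt n)$ from the span of the preceding terms. Put $k=n-\lceil18\log n\rceil$.

Fix a good sequence of length less than $k$, and fix $w\in W_0$. The average of $(gw)(gw)^\top$ over signed permutations is $\|w\|^2/n$ times the identity. Hence some $gw$ is at distance at least $\rho/\sqrt n$ from the span of the sequence. Adding $\xi\in\{0,1\}^n$ changes this distance by at most $\sqrt n\le\rho/(2\sqrt n)$.

Apply Lemma 1.2 with $\varepsilon=1/2$ and $M=3n^n$. The failure probability is $O(n^2\log n)\,n^{-3}<1$. Thus some $gw+\xi$ extends the sequence to a good one.

A given extension arises from at most $4^nn!$ vectors $w\in W_0$. The number of good sequences of length $k$ is therefore at least
$$\left(\frac{|W_0|}{4^nn!}\right)^k=2^{n^3-O(n^2\log n)}.$$

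*Step 3: few good sequences have the same span.* Let $w_1,\dots,w_k$ be good, and let $w=\sum\gamma_iw_i$ belong to $W$. By primitivity, the $\gamma_i$ are integers.

The component of $w$ along the $i$-th Gram–Schmidt direction has absolute value at most $3\rho$. Once $\gamma_{i+1},\dots,\gamma_k$ are given, this confines $\gamma_i$ to an interval of length $12\sqrt n$. So the span contains at most $(12\sqrt n+1)^k$ members of $W$. It is the span of at most $(12\sqrt n+1)^{k^2}=2^{O(n^2\log n)}$ good sequences.

We have obtained $2^{n^3-O(n^2\log n)}$ distinct spans. Extend each member of $W$ to a normal vector in $\mathbb R^d$ by Lemma 2.1. The extended spans are still distinct, because they project onto the original ones. Their orthogonal complements are distinct flats, and $n^3=d^3-O(d^2\log d)$. ∎

### 2.2 Recovering the cube from the polytope

Let $z_0=(0,\dots,0,1,2,\dots,17)\in\mathbb R^d$. Call $z\in\mathcal U$ *regular* if it lies on no sign hyperplane, and lies on the same side as $z_0$ of every sign hyperplane not containing $z_0$.

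**Lemma 2.2.** *Let $d$ be large, let $z$ be regular, and let $B$ be a set of at most four sign vectors. Then $0\notin\operatorname{conv}B$ if and only if $B$ is disjoint from some maximal infeasible set.*

*Proof.* Let $T$ be a maximal infeasible set. We show that its complement lies in an open half-space $\{\langle c,\cdot\rangle>0\}$, which proves the "if" part.

If $0\in\operatorname{conv}T$, choose $c$ with $\langle c,v\rangle<\langle c,z\rangle$ for all $v\in T$. Then $\langle c,z\rangle>0$, and by maximality $T$ contains every $v$ with $\langle c,v\rangle\le0$. If $0\notin\operatorname{conv}T$, choose $c$ negative on $T$ and orthogonal to no sign vector. The set $\{v:\langle c,v\rangle<0\}$ is infeasible by Lemma 1.1, so it equals $T$.

Conversely, suppose $0\notin\operatorname{conv}B$. It suffices to find a normal $c$ to a sign hyperplane that is positive on $B\cup\{z_0\}$. Indeed, $\langle c,z\rangle>0$ then holds by regularity. So $\{v:\langle c,v\rangle\le0\}$ is infeasible, and it is maximal by Lemma 1.1.

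Each coordinate $i$ has a pattern $(v_i)_{v\in B}$, and at most 16 patterns occur. Let $J$ consist of the last 17 coordinates and one coordinate for each pattern. Restriction to $J$ creates no new linear relations in $B$. The restriction of $z_0$ takes at least 17 values, so it is not in the span of the restriction of $B$.

Hence some vector $c'\in(2\mathbb Z)^J$ is positive on all these restrictions. Since $|J|\le33$, only boundedly many configurations occur. We may therefore assume $\sum|c_i'|<2\ell$ for an absolute integer $\ell$.

For large $d$ there is a set $K$ of $2\ell$ coordinates outside $J$ with the same pattern. Extend $c'$ to $c$ by putting $+1$ on half of $K$, $-1$ on the other half, and zero elsewhere. The inner products with $B\cup\{z_0\}$ do not change.

Any choice of signs outside $K$ extends to a sign vector $v\perp c$ for which the numbers $c_iv_i$, $i\in K$, take both values $\pm1$. By permuting these numbers, we see that the span of the sign vectors in $c^\perp$ contains all vectors of $c^\perp$ supported on $K$. This span also projects onto the space of the remaining coordinates. Its dimension is thus $(2\ell-1)+(d-2\ell)=d-1$, as required. ∎

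*Proof of Theorem 2.1.* For the upper bound, extend any affinely independent subset of $\{0,1\}^d$ to an affine basis of cube vertices. The signs of the barycentric coordinates of $\boldsymbol p$ decide whether the subset belongs to $\mathcal S(\boldsymbol p)$. So the type is constant on each face of the arrangement of affine hyperplanes spanned by cube vertices. There are $H\le2^{d^2}/d!$ such hyperplanes, and at most $\sum_{j\le d}2^j\binom Hj\le(2H+1)^d$ faces. This gives the upper bound.

For the lower bound, recall that a real arrangement has at least as many regions as flats. By Zaslavsky (1975), the number of regions is the sum over the flats of the absolute values of the Möbius function, and these values are nonzero integers.

For each region $R$ cut out by the sign hyperplanes of $\mathbb R^{d-17}$, the open cone $R\times\mathbb R^{17}$ has $z_0$ in its closure. It therefore contains regular points arbitrarily close to $0$. Choose one. The product of a sign hyperplane with $\mathbb R^{17}$ is a sign hyperplane, so the chosen points have different types. By Proposition 2.2, we obtain $2^{d^3-O(d^2\log d)}$ types of regular points.

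Let $z$ be regular. A feasible set has $0$ in its convex hull and lies in no sign hyperplane, so it has at least $d+1$ elements. Every extremal pmf thus has exactly $d+1$ atoms, and its vanishing masses are local coordinates for the polytope. In particular the polytope is simple.

Each sign vector $v$ is missed by some extremal pmf. To see this, take a basis of sign vectors avoiding $\pm v$, and note that this basis together with its negatives is feasible. The facets are therefore the $2^d$ distinct sets $\{f:f(v)=0\}$.

An isomorphism between the polytopes of two regular points now induces a permutation $\phi$ of the sign vectors that carries one type to the other. By (1.1) and Lemma 2.2,
$$0\in\operatorname{conv}B\iff0\in\operatorname{conv}\phi(B)\qquad\text{whenever }|B|\le4.\tag{2.2}$$
It remains to show that at most $2^{d^2}$ permutations satisfy (2.2).

Taking $|B|=2$ gives $\phi(-v)=-\phi(v)$. A $j$-dimensional subspace contains at most $2^j$ sign vectors. Hence three pairwise non-proportional sign vectors are independent, and their span contains at most one further pair $\pm v$. So if four pairwise non-proportional sign vectors have $0$ in their convex hull, any three determine the fourth.

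For $A\subseteq\{1,\dots,d-1\}$, let $v^A$ be the sign vector equal to $-1$ exactly on $A$. If $|A|\ge2$ and $i\in A$, then
$$v^A+v^\emptyset-v^{A\setminus\{i\}}-v^{\{i\}}=0.$$
By induction on $|A|$, the permutation $\phi$ is determined by the images of the $d$ vectors $v^A$ with $|A|\le1$. There are at most $2^{d^2}$ choices for these images. Each isomorphism class thus contains at most $2^{d^2}$ of our types. ∎

**Remark 1.** At most $M^{d+1}$ mean vectors have a common denominator not exceeding $M$. So, for a suitable $C$, rational means with common denominator at most $2^{d^2-Cd\log d}$ realize only a vanishing proportion of the types.

## 3 Extremal points for equal means

We first identify the values of $p$ at which the type changes.

**Definition 3.1.** A mean $p\in(0,1)$ is *critical* in dimension $d$ if there are a random vector $\boldsymbol X$ with pmf in $\mathcal F_d(p)$ and real numbers $c_i$ such that
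$$\sum_{i=1}^dc_i=1,\qquad\sum_{i=1}^dc_iX_i=p\quad\text{almost surely}.\tag{3.1}$$

A critical mean remains critical in every higher dimension. Also, $p$ is critical if and only if $1-p$ is.

**Proposition 3.1.** *If $p$ is critical, then $\mathcal S(q)\ne\mathcal S(p)$ for all $q\neq p$. Otherwise $\mathcal S(q)=\mathcal S(p)$ for all $q$ near $p$.*

*Proof.* If (3.1) holds, the support of $\boldsymbol X$ contains some $T\in\mathcal S(p)$. The hyperplane $\langle c,x\rangle=p$ contains $T$ and meets the diagonal only at $p\mathbf 1$. Thus $T\notin\mathcal S(q)$ for $q\ne p$.

Suppose that $p$ is not critical. For each $T\in\mathcal S(p)$, the direction space of the affine hull of $T$ contains $\mathbf 1$. Otherwise a vector $c$ orthogonal to that space would give (3.1). Hence $\mathcal S(p)\subseteq\mathcal S(q)$ for $q$ near $p$.

For $q$ near $p$, every $T'\in\mathcal S(q)$ also has $p\mathbf 1$ in its convex hull, so it contains some $T\in\mathcal S(p)$. Both sets belong to $\mathcal S(q)$, and uniqueness of barycentric coordinates gives $T'=T$. ∎

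Let $D_n$ be the largest absolute determinant of an $n\times n$ matrix with entries in $\{0,1\}$. This sequence is nondecreasing.

**Theorem 3.1.**

1. *If $p$ is critical in dimension $d$, then $1/d\le p\le1-1/d$ and $p=s/t$ for integers $s,t$ with $1\le s,\ t-s\le D_d$.*
2. *If $p=s/t\le1/2$ for positive integers $s,t$, and $t\le D_k$ with $k\ge2$, then $p$ is critical in every dimension $d\ge k+1/p+C\log^2k$.*
3. *For large $d$, both $N_d^=$ and the number of critical means lie between $D_d^2e^{-C\log^3d}$ and $2D_d^2+1$. In particular, both are $(d/4)^de^{o(d)}$.*

The proof needs three lemmas. The first collects standard estimates. Its averaging argument goes back at least to Best (1977).

**Lemma 3.1.** *We have $\sqrt{n/8}\,D_n\le D_{n+1}\le(n+1)D_n$ and $D_n=(n/4)^{n/2}e^{o(n)}$.*

*Proof.* The upper bound on $D_{n+1}$ follows by expansion along a row. Recall that the maximal determinant of a sign matrix of order $n+1$ is $2^nD_n$, and let $A$ attain it.

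Each row of $A^{-1}$ has length at least $(n+1)^{-1/2}$. By Khintchine's inequality, there are sign vectors $v,v'$ with $\langle v',A^{-1}v\rangle\ge\sqrt{(n+1)/2}$. Border $A$ by the column $v$, the row $-v'$ and the corner entry $1$. This multiplies its determinant by $1+\langle v',A^{-1}v\rangle$, which gives the lower bound.

Hadamard's bound $D_n\le2^{-n}(n+1)^{(n+1)/2}$ is attained whenever $n+1=2^a12^b$. Consecutive integers of this form have ratios tending to one. The lower bound just proved fills the gaps at a cost of $e^{o(n)}$. ∎

**Lemma 3.2.** *For large $n$ and $r=\lceil48\log n\rceil$, there is a primitive system of $n-r$ vectors in $\{0,1\}^n$ whose lattice has covolume at least $D_ne^{-C\log^2n}$.*

*Proof.* Start with a binary matrix of absolute determinant $D_n$. We replace its first $n-r$ rows in order, keeping the new rows primitive. Suppose that $j<n-r$ rows have been replaced, and put $\varepsilon=6\log n/(n-j)\le1/8$.

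The determinant is a linear function $\pm\langle c,\cdot\rangle$ of the next row. Choose the sign so that the sum $P$ of the positive $c_i$ is at least $\frac12\sum|c_i|$. The current absolute determinant is then at most $P$.

Obtain $\xi$ from the indicator of $\{i:c_i>0\}$ by flipping each entry independently with probability $\varepsilon$. The variable $P-\langle c,\xi\rangle$ is nonnegative and has mean at most $2\varepsilon P$. Thus $\langle c,\xi\rangle\ge(1-4\varepsilon)P$ with probability at least $1/2$. By Lemma 1.2, with $w=0$ and $M=\sqrt n$, primitivity fails with probability $O(n^{-1}\log n)$. Some $\xi$ therefore has both properties, and we use it as the next row.

Since $1-4\varepsilon\ge e^{-8\varepsilon}$, the final absolute determinant is at least $D_ne^{-48\log^2n}$. Deleting the last $r$ rows divides the volume by at most $n^{r/2}$. ∎

We now work on the probability space $[0,1]$ and identify events with their indicators. For a family $\mathcal B$ of Bernoulli variables with mean $p$, let $\mathcal V(\mathcal B)$ be the linear span of their pairwise differences.

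**Lemma 3.3.** *Let $p\in[1/3,1/2]$, and let $G$ be integer-valued with mean zero and $|G|\le2^m$, where $m\geq 0$ is an integer. Then $G\in\mathcal V(\mathcal B)$ for a family $\mathcal B$ of at most $4(m+1)$ Bernoulli variables with mean $p$.*

*Proof.* Let $m=0$. Halving the events $\{G=1\}$ and $\{G=-1\}$ writes $G$ as a sum of two differences $A-A'$, where $A,A'$ are disjoint events of equal probability at most $1/4$. Adding to $A$ and $A'$ a common event, disjoint from both, raises both probabilities to $p$.

For $m\ge1$, split the event that $G$ is odd into two equally likely parts. Let $H$ be $1$ on the first part, $-1$ on the second and zero elsewhere. Apply the case $m=0$ to $H$, and induction to $(G-H)/2$. ∎

*Proof of Theorem 3.1.* **Part 1.** Take an extremal pmf $f$ whose support $T$ lies in the hyperplane given by (3.1). This hyperplane misses the origin, so $T$ is linearly independent. The numbers $\lambda_x=f(x)/p$ satisfy
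$$\sum_{x\in T}\lambda_xx=\mathbf 1,\qquad\sum_{x\in T}\lambda_x=1/p.$$
Each $\lambda_x$ is at most one, so $1/p\le d$. By Cramer's rule, $p$ is rational. In lowest terms its numerator $s$ divides a nonzero binary minor of order at most $d$, so $s\le D_d$. The same argument applied to $1-p$ gives the remaining bounds.

**Part 2.** By enlarging $C$ we may assume that $k$ is large. First let $p\in[1/3,1/2]$. By Lemma 3.1, there is $n=k+O(\log k)$ for which the covolume in Lemma 3.2 is at least $t$.

Apply Lemma 1.3 to the span of that system. We obtain $w$ with $\|w\|\ge t$ and a basis $a_1,\dots,a_{n-1}$ of $w^\perp$. Its first $n-r$ vectors are binary, where $r=O(\log n)$, and the others are integer vectors of length at most $2n$.

Choose an integer $j$ with $\|w\|/2\le jt\le\|w\|$, and put $y=w/(jt)$. Then $\|y\|\le2$. Lemma 1.3 also gives integer vectors $u,u'$ of length at most $2n$ with
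$$\langle u,y\rangle=1,\qquad\langle u',y\rangle=p.$$

Let $Q=24n$. Choose disjoint events $A_1,\dots,A_n$, $R_l$ for $0\le l\le\log_2n$, and $Z$, with
$$\mathbb P(A_i)=\frac{y_i+2}{Q},\qquad\mathbb P(R_l)=\frac{2^{l+1}}Q,\qquad\mathbb P(Z)=p-\frac{2n}Q.$$
Their total probability is at most $3/4$. Put $Y_i=QA_i-2$ and $H_l=QR_l-2^{l+1}$, so that $\mathbb E[Y]=y$ and $\mathbb E[H_l]=0$.

For $a\in\{0,1\}^n$, write $n-\langle a,\mathbf 1\rangle=\sum_l\beta_l(a)2^l$ in binary. With $A=(A_1,\dots,A_n)$, define the indicator
$$X_a=\langle a,A\rangle+\sum_l\beta_l(a)R_l+Z.$$
Then
$$QX_a=\langle a,Y\rangle+\sum_l\beta_l(a)H_l+2n+QZ.\tag{3.2}$$
In particular $X_a$ has mean $p$ whenever $a\perp y$.

Let $\mathcal B$ contain $X_0,X_{a_1},\dots,X_{a_{n-r}}$, together with the variables supplied by Lemma 3.3 for
$$H_l,\qquad\langle a_i,Y\rangle\ \ (n-r<i<n),\qquad\langle u,Y\rangle-1,\qquad\langle u',Y\rangle-X_0.$$
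These are $O(\log n)$ integer-valued variables, each of mean zero and bounded by $O(n^2)$. Hence $\mathcal B$ has $n+O(\log^2n)$ members.

By (3.2), $\mathcal V(\mathcal B)$ contains $\langle a_i,Y\rangle$ for every $i<n$. Since $u'-pu\perp w$, it also contains
$$\langle u'-pu,Y\rangle-\big(\langle u',Y\rangle-X_0\big)+p\big(\langle u,Y\rangle-1\big)=X_0-p.$$
This is a relation of the form (3.1) among the members of $\mathcal B$.

Now let $p<1/3$, and put $p'=p/(1-p)=s/(t-s)$, so that $1/p'=1/p-1$. Suppose that $\boldsymbol X$ and $c$ satisfy (3.1) for $p'$. Let $B$ be an independent Bernoulli variable with mean $p$. All components of $((1-B)\boldsymbol X,B)$ have mean $p$, and
$$\langle c,(1-B)\boldsymbol X\rangle+p'B=p'.$$
Dividing by $1+p'$ gives (3.1) for $p$ with one more coordinate. Fewer than $1/p$ such steps reduce the problem to $[1/3,1/2]$, and none increases the denominator.

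**Part 3.** By Part 1 there are at most $D_d^2$ critical means. By Part 2, for some $k=d-O(\log^2d)$, every fraction in $[1/3,1/2]$ with denominator at most $D_k$ is critical.

An interval of length $\eta$ in $[0,1]$ contains
$$3\eta M^2/\pi^2+O(M\log M)\tag{3.3}$$
reduced fractions with denominator at most $M$. Since $D_k\ge D_d\,d^{-(d-k)}$, the lower bound follows. By Proposition 3.1, if there are $\nu$ critical means, then $\nu\le N_d^=\le2\nu+1$. Lemma 3.1 gives the last assertion. ∎

**Example 1.** Since $D_3=2$, the type in dimension three can change only at $1/3$, $1/2$ and $2/3$, in agreement with Fontana and Semeraro (2025). Since $D_4=3$, the candidates in $(0,1/2]$ for $d=4$ are $1/4$, $1/3$, $2/5$ and $1/2$. All four are critical. For $p=1/j$, use $j$ indicators of a partition. For $p=2/5$, give mass $2/5$ to $1000$ and mass $1/5$ to each of $0110$, $0101$ and $0011$. Then $2X_1+X_2+X_3+X_4=2$.

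## 4 Extremal negative dependence

A vector $\boldsymbol X$ is $\Sigma$-countermonotonic if $\sum_{i\in J}X_i$ and $\sum_{i\notin J}X_i$ are countermonotonic for every $J$ (Puccetti and Wang, 2015). For Bernoulli vectors, this holds exactly when the total sum is supported on two consecutive integers (see Cossette et al., 2025). Indeed, if both partial sums increase between two atoms, the total increases by at least two. Conversely, if the total increases by at least two, take $J$ to be one coordinate that increases.

These pmfs form a face $\mathcal F_d^\Sigma(\boldsymbol p)$ of $\mathcal F_d(\boldsymbol p)$. Its type $\mathcal S^\Sigma(\boldsymbol p)$ consists of the members of $\mathcal S(\boldsymbol p)$ contained in two consecutive levels of the cube. Let $N_d^\Sigma$ and $N_d^{\Sigma,=}$ count these types for arbitrary and for equal means. Then $N_d^\Sigma\le N_d$ and $N_d^{\Sigma,=}\le N_d^=$.

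For $d=3$ and equal means, this face is a point or a triangle. In high dimension it varies almost as much as the whole class.

**Theorem 4.1.** *As $d\to\infty$,*
$$N_d^\Sigma=2^{d^3-O(d^{5/2}\sqrt{\log d})},\qquad N_d^{\Sigma,=}=(d/4)^de^{o(d)}.$$

We use the following way of completing a Bernoulli vector.

**Lemma 4.1.** *Let $\boldsymbol X$ be a Bernoulli vector with sum $S$. Suppose that $1\le\sigma-S\le m-1$ almost surely, for a real number $\sigma$ and an integer $m$. Then we can append $m$ Bernoulli variables, each with mean $(\sigma-\mathbb E[S])/m$, so that the resulting vector is $\Sigma$-countermonotonic.*

*Proof.* Take $S^*\in\{\lfloor\sigma\rfloor,\lceil\sigma\rceil\}$ with mean $\sigma$. Put ones in a uniformly random set of $S^*-S$ of the new coordinates. ∎

*Proof of Theorem 4.1.* The upper bounds follow from Theorems 2.1 and 3.1.

*Arbitrary means.* Let $m=\lceil3\sqrt{d\log d}\rceil+2$ and $k=d-m$. Call a sign vector of $\mathbb R^k$ *balanced* if its sum has absolute value at most $m-2$. Call a hyperplane balanced if it is spanned by balanced vectors, and call an intersection of such hyperplanes a balanced flat.

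Every flat of $\mathbb R^k$ is defined by at most $k$ hyperplanes, hence by at most $k^2$ sign vectors. By Hoeffding's inequality, a uniformly random change of the signs of the coordinates makes all of them balanced with probability at least $1/2$. Sign changes permute the flats, so at least half of the flats are balanced.

For each balanced flat $F$, choose a small $z\in F$ that lies only on those sign hyperplanes which contain $F$. Let the first $k$ means be $(1+z_i)/2$. Let the other $m$ means be equal, with $\sum_{i=1}^dp_i=d/2$.

Let $T$ be a set of balanced vectors. We claim that $T$ is feasible for $z$ if and only if some member of $\mathcal S^\Sigma(\boldsymbol p)$, written in sign coordinates, projects into $T$. For the "only if" part, apply Lemma 4.1 with $\sigma=d/2$ and take an extremal component. For the "if" part, take the marginal of the first $k$ coordinates.

By Lemma 1.1, $\mathcal S^\Sigma(\boldsymbol p)$ therefore determines which balanced hyperplanes contain $z$. Their intersection is $F$. So distinct balanced flats give distinct types, and Proposition 2.2 in dimension $k$ gives the first estimate.

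*Equal means.* Return to the construction in Part 2 of Theorem 3.1, with $t\le D_k$ and $n=k+O(\log k)$. Put $g=\lceil\sqrt n\rceil$, and assume $0\le1-2p\le1/(4g)$.

All the variables $X_a$ vanish on an event of probability at least $1/4$. Inside it choose disjoint events $Z_1,\dots,Z_g$, each of probability $1-2p$. Divide the indices $i\le n-r$ into $g$ groups of size at most $g$. For $i$ in group $h$, set
$$X_i'=1-X_{a_i}-Z_h,\qquad X_{0,h}'=1-X_0-Z_h.$$
These are Bernoulli variables with mean $p$, and $X_i'-X_{0,h}'=X_0-X_{a_i}$. After adding the $g$ variables $X_{0,h}'$ to $\mathcal B$, we may thus replace any of the $X_{a_i}$ by $X_i'$ and still have a relation (3.1).

Make each replacement independently with probability $1/2$. At each point of the probability space, the sum of the $n-r$ selected variables has average $n/2+O(\sqrt n)$ over these choices. The variables $X_{a_i},X_i'$ jointly take only $O(n)$ values. By Hoeffding's inequality, some choice makes this sum $n/2+O(\sqrt{n\log n})$ everywhere.

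The resulting family has $d_0=n+O(\sqrt n)$ members, and its sum is everywhere $d_0p+O(\sqrt{n\log n})$. Lemma 4.1, with $\sigma=dp$, extends it to a vector in $\mathcal F_d^\Sigma(p)$ for every $d\ge k+C\sqrt{k\log k}$. This vector still satisfies (3.1). As in Proposition 3.1, the type $\mathcal S^\Sigma(p)$ then occurs for no other common mean.

Take $k=d-O(\sqrt{d\log d})$. By (3.3) and Lemma 3.1, the number of available means is at least
$$\frac{D_k^2}{C\sqrt d}=(d/4)^de^{o(d)}.\qquad∎$$

## 5 Conclusion and further research

We have determined the logarithmic asymptotics of the number of tables needed to list the extremal Bernoulli distributions as functions of their means. We did so for arbitrary and for equal means, both for the whole class and for its $\Sigma$-countermonotonic face. For the whole class with arbitrary means, the count also holds up to combinatorial equivalence. In the other cases we have counted types.

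Two questions remain open here. The first is whether $(d^3-\log_2N_d)/(d^2\log_2d)$ converges. Theorem 2.1 shows that its limit points lie between $1$ and an absolute constant. The second concerns a credit portfolio with $k$ rating classes, where the means are constant on $k$ groups of coordinates. Our results settle the two ends $k=1$ and $k=d$, and it would be interesting to know how the number of types passes from one to the other.

## References

Alon, N., Kleitman, D. J., Pomerance, C., Saks, M., and Seymour, P. (1987). The smallest $n$-uniform hypergraph with positive discrepancy. *Combinatorica*, 7:151–160.

Alon, N. and Vũ, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79:133–160.

arXiv:2612.28495 (2026). Positive discrepancy and the denominators of binary matrices. Preprint.

arXiv:2612.32774 (2026). Hankel ranks of algebraic digits and multiplicative approximation at prescribed rank. Preprint.

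Babai, L. (1986). On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6:1–13.

Best, M. R. (1977). The excess of a Hadamard matrix. *Indag. Math.*, 39:357–361.

Bludov, M. V. and Zuev, N. K. (2025). Enumerating minimal balanced collections. arXiv:2511.19323.

Cherkashin, D. and Petrov, F. (2019). On small $n$-uniform hypergraphs with positive discrepancy. *J. Combin. Theory Ser. B*, 139:353–359.

Cossette, H., Marceau, E., Mutti, A., and Semeraro, P. (2025). Extremal negative dependence and the strongly Rayleigh property. Preprint.

De Loera, J. A., Kim, E. D., Onn, S., and Santos, F. (2009). Graphs of transportation polytopes. *J. Combin. Theory Ser. A*, 116:1306–1325.

Fontana, R. and Semeraro, P. (2018). Representation of multivariate Bernoulli distributions with a given set of specified moments. *J. Multivariate Anal.*, 168:290–303.

Fontana, R. and Semeraro, P. (2024). High dimensional Bernoulli distributions: algebraic representation and applications. *Bernoulli*, 30:825–850.

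Fontana, R. and Semeraro, P. (2025). Geometrical representation and dependence structure of three-dimensional Bernoulli distributions. arXiv:2512.06786.

Fontana, R. and Semeraro, P. (2026). Fréchet classes of high-dimensional Bernoulli distributions. arXiv:2612.11479.

García-Segador, P., Grabisch, M., Laplace Mermoud, D., and Miranda, P. (2026). On the closest balanced game. arXiv:2601.15318.

Kahn, J., Komlós, J., and Szemerédi, E. (1995). On the probability that a random $\pm1$-matrix is singular. *J. Amer. Math. Soc.*, 8:223–240.

Nguyen, H. H. and Paquette, E. (2020). Surjectivity of near-square random matrices. *Combin. Probab. Comput.*, 29:267–292.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory Ser. A*, 47:124–133.

Puccetti, G. and Wang, R. (2015). Extremal dependence concepts. *Statist. Sci.*, 30:485–517.

Zaslavsky, T. (1975). Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.*, no. 154.

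Zuev, Yu. A. (1989). Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Math. Dokl.*, 39:512–513.
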